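# A Sharp Source Condition for Almost Everywhere Convergence of Fourier Soft-Shrinkage, with Applications to Noisy and Discrete Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider soft-shrinkage of the Fourier transform of a square integrable function $g$ on $\mathbb R^d$ or $\mathbb T^d$, and ask whether the result converges to $g$ almost everywhere as the threshold $\alpha$ tends to zero. Let $\kappa$ be non-decreasing with $\kappa(\alpha)\ge\sqrt\alpha$. We prove that the source condition $|\{|\hat g|>\alpha\}|\le\kappa(\alpha)/\alpha^2$ guarantees convergence if and only if $\int_0\kappa(\alpha)(\log\log 1/\alpha)^2\,d\alpha/\alpha<\infty$. If the integral diverges, there is a continuous, non-negative, compactly supported $g$ which satisfies the source condition and whose reconstructions are unbounded at almost every point of the unit cube. The same $g$ defeats hard thresholding and the other usual shrinkage rules. For arbitrary $g\in L^2$ the optimal almost everywhere growth bound is $o(\log\log1/\alpha)$. We also characterize the functions for which the discrepancy principle converges pointwise under worst-case noise. Finally, the maximal soft-shrinkage operator for the discrete Fourier transform of length $L$ is shown to have $L^2$-norm of exact order $\log\log L$.

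## 1 Introduction

Soft-shrinkage removes noise by moving each transform coefficient a distance $\alpha$ towards zero [2]. Justen and Ramlau [1] analyzed it as a regularization method. Their Fourier soft-shrinkage operator
$$R_\alpha=\mathcal F^{-1}S_\alpha\mathcal F,\qquad S_\alpha z=(1-\alpha/|z|)_+\,z,$$
is the first step of a two-step method for blind deconvolution. For $\hat g\in L^1\cap L^2$ they proved convergence of the Fourier transforms in $L^1$, and hence uniform convergence of the reconstructions. They obtained optimal rates for $\hat g\in L^{1-u}\cap L^2$. These source conditions involve no derivatives. They depend only on the measures of the sets
$$\Omega_\alpha(g)=\{\omega:\ |\hat g(\omega)|>\alpha\}.$$

An image with an edge never has $\hat g\in L^1$. For such an image we still have $R_\alpha g\to g$ in $L^2$, but this does not tell us whether the reconstructed gray values settle down. In this paper we determine how much must be known about $|\Omega_\alpha(g)|$ to guarantee convergence almost everywhere.

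The answer is that
$$\int|\hat g|^2\Big(\log\log\big(e^e+1/|\hat g|\big)\Big)^2d\omega<\infty \tag{1}$$
is sufficient, and that no weight of smaller order is. The counterexamples are continuous, non-negative and compactly supported, and they diverge unboundedly almost everywhere on a cube. More precisely, Theorem 3.1 gives a necessary and sufficient integral test for source conditions $|\Omega_\alpha|\le\kappa(\alpha)/\alpha^2$ with non-decreasing $\kappa(\alpha)\ge\sqrt\alpha$. Sufficiency is a short consequence of the Rademacher–Menshov theorem, and the main part of the paper is the converse. As far as we know, it was open even whether $R_\alpha g$ can diverge on a set of positive measure for some $g\in L^2$.

We briefly review related work. For wavelets no source condition is needed: Tao [3] proved that hard and soft thresholding converge almost everywhere on $L^p$, $1<p<\infty$. By Carleson's theorem [4], the linear frequency cut-off in one dimension converges almost everywhere on $L^2$. In contrast, Körner showed that a Fourier series summed in decreasing order of the moduli of its coefficients can diverge almost everywhere, for a square integrable function [5] and even for a continuous one [6]. Nielsen [7] recently extended this to all infinite compact abelian groups.

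These theorems on hard thresholding are the closest earlier results, but they do not decide our question. Hard thresholding is sensitive to the order of coefficients of almost equal modulus, whereas soft-shrinkage is not. By Lemma 2.1, a counterexample for soft-shrinkage must make hard thresholding diverge along the fixed thresholds $2^{-k}$. Our theorem therefore contains the divergence theorems of [5, 6].

For general orthogonal series, the sharpness of the Rademacher–Menshov condition is due to Menshov, and to Tandori for prescribed monotone coefficients [8, 9]. In those results one is free to design the orthogonal system. For the rearranged trigonometric system [10, 11] one is free to choose the order of summation. We have neither freedom. The system is trigonometric, the order is dictated by the moduli of the coefficients, and these moduli have to be separated geometrically.

Our construction is algebraic, and it draws on several known devices. We start with a martingale Hilbert transform on a ternary tree, of the type studied in [12]. We realize it by Fourier projections of a bent function of Maiorana–McFarland type [13]. A quadratic character is made to imitate a sign function, as in Paley's construction of large character sums [14]. Frequencies are grouped by slope, as for directional Hilbert transforms [15]. Then we encode the order of summation in the rank of a matrix which depends affinely on the frequency, in the spirit of Valiant [16]. This gives the coefficients the required moduli without changing the distribution of the moduli of the partial sums. Shannon's concentration of information [17] carries the example over to $\mathbb R^d$ and $\mathbb T^d$.

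Section 2 contains the convergence results, and Section 3 states their optimality. The finite example is built in Section 4 and transferred in Section 5, and Section 6 completes the proofs. Sections 7 and 8 treat noisy data and discrete signals.

## 2 Pointwise convergence of Fourier soft-shrinkage

Throughout, $X$ is $\mathbb R^d$ or $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge1$, and $Q=(0,1)^d$. We put $\hat g(\omega)=\int_Xg(x)e^{-2\pi i\omega\cdot x}dx$. The frequency domain carries Lebesgue or counting measure, respectively. We use the same notation on $X\times\mathbb T^m$ and on finite groups, where compact groups have total mass one. The letter $C$ denotes absolute constants.

For $g\in L^2$ we have $S_\alpha\hat g\in L^1$, so $R_\alpha g$ is continuous. The map $S_\alpha$ is non-expansive on $\mathbb C$, so $R_\alpha$ is non-expansive on $L^2$.

We call a Borel function $\varphi$ on $(0,\infty)$ a *shrinkage rule* if
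$$C_\varphi:=\sup_{t>0}\sum_{k\in\mathbb Z}\big|\varphi(2^kt)-\mathbf 1_{(1,\infty)}(2^kt)\big|^2<\infty,$$
and we set $R^\varphi_\alpha g=\mathcal F^{-1}\big(\varphi(|\hat g|/\alpha)\hat g\big)$. Every bounded $\varphi$ which tends to $0$ at zero and to $1$ at infinity at a power rate qualifies. Examples are soft-shrinkage $(1-1/t)_+$, the garrote $(1-t^{-2})_+$, the empirical Wiener filter $t^2/(1+t^2)$, and hard thresholding $\mathbf 1_{(1,\infty)}$. We denote the hard thresholding operator by $H_\alpha$.

**Lemma 2.1.** *Let $g\in L^2$ and write $\Omega_\alpha=\Omega_\alpha(g)$.*

(a) *For every shrinkage rule, $\sum_k\|R^\varphi_{2^{-k}}g-H_{2^{-k}}g\|_2^2\le C_\varphi\|g\|_2^2$.*

(b) $\sum_k\big\|\sup_{2^{-k}\le\alpha\le2^{1-k}}|R_\alpha g-R_{2^{-k}}g|\big\|_2^2\le\frac12\|g\|_2^2$.

(c) *If $\|g^\delta-g\|_2\le\delta$, then $\|R_\alpha g^\delta-R_\alpha g\|_\infty\le\delta|\Omega_{\alpha/2}|^{1/2}+2\delta^2/\alpha$.*

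*Proof.* (a) This is Plancherel's theorem.

(b) Let $u_s=\mathcal F^{-1}(\mathbf 1_{\Omega_s}\hat g/|\hat g|)$, so that $\|u_s\|_2^2=|\Omega_s|$. For $\alpha<\beta$ we have $R_\alpha g-R_\beta g=\int_\alpha^\beta u_s\,ds$ at every point. By the Cauchy–Schwarz inequality, the square of the $k$-th supremum is at most $\int_{2^{-k}}^{2^{1-k}}s|u_s|^2ds$. Integration and summation give the bound $\int_0^\infty s|\Omega_s|\,ds=\frac12\|g\|_2^2$.

(c) We argue as in [1]. The difference $S_\alpha\hat g^\delta-S_\alpha\hat g$ has $L^2$-norm at most $\delta$. It vanishes outside $\Omega_{\alpha/2}\cup\{|\hat g^\delta-\hat g|>\alpha/2\}$, a set of measure at most $|\Omega_{\alpha/2}|+4\delta^2/\alpha^2$. The Cauchy–Schwarz inequality now bounds its $L^1$-norm. ∎

The functions whose norms are summed in (a) and (b) tend to zero almost everywhere as $k\to\infty$. Thus all shrinkage rules behave alike along the thresholds $2^{-k}$, and for soft-shrinkage these thresholds determine the full limit.

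We use the Rademacher–Menshov theorem in the following form [8]. For pairwise orthogonal functions $v_0,v_1,\dots$,
$$\Big\|\max_{k\le r}|v_0+\dots+v_k|\Big\|_2\le C\log(r+2)\,\|v_0+\dots+v_r\|_2, \tag{2}$$
and $\sum v_k$ converges almost everywhere if $\sum\|v_k\|_2^2\log^2(k+2)<\infty$.

**Theorem 2.2.** *For every $g\in L^2(X)$ we have $R_\alpha g(x)=o(\log\log1/\alpha)$ almost everywhere as $\alpha\to0$. If (1) holds, then $R_\alpha g\to g$ almost everywhere.*

*Proof.* The functions $v_0=H_1g$ and $v_k=H_{2^{-k}}g-H_{2^{1-k}}g$ are orthogonal, and their sum in $L^2$ is $g$. Condition (1) is equivalent to
$$\sum_k\|v_k\|_2^2\log^2(k+2)<\infty. \tag{3}$$
It therefore implies $H_{2^{-k}}g\to g$ almost everywhere.

For arbitrary $g$, the series $\sum v_k/\log(k+2)$ converges almost everywhere. Kronecker's lemma gives $H_{2^{-k}}g=o(\log k)$ almost everywhere. Lemma 2.1(a),(b) transfers both conclusions to $R_\alpha$. ∎

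Condition (1) holds if $\hat g\in L^t\cap L^2$ for some $t<2$. By [1, Theorem 5.2], this includes $H^s(\mathbb R^d)$ for every $s>0$.

## 3 Optimality

Let $\kappa:(0,1]\to(0,\infty)$ be non-decreasing with $\kappa(\alpha)\ge\sqrt\alpha$. We define the source set
$$\mathcal M_\kappa=\{g\in L^2(X):\ |\Omega_\alpha(g)|\le\kappa(\alpha)/\alpha^2\ \text{ for }0<\alpha\le1\}$$
and the integral
$$I(\kappa)=\int_0^{1/3}\kappa(\alpha)\Big(\log\log\frac1\alpha\Big)^2\frac{d\alpha}\alpha .$$
Replacing a function $\kappa$ by $\max(\kappa,\sqrt\alpha)$ does not affect the finiteness of $I(\kappa)$. Our main result is the following.

**Theorem 3.1.** *Let $\kappa$ be as above.*

(a) *If $I(\kappa)<\infty$, then $R_\alpha g\to g$ almost everywhere for every $g\in\mathcal M_\kappa$.*

(b) *If $I(\kappa)=\infty$, there is a continuous, non-negative, compactly supported $g\in\mathcal M_\kappa$ such that, for soft-shrinkage and for every other shrinkage rule $\varphi$,*
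$$\limsup_{k\to\infty}|R^\varphi_{2^{-k}}g(x)|=\infty\quad\text{for almost every }x\in Q.$$

For instance, if $\kappa(\alpha)=(\log1/\alpha)^{-1}(\log\log1/\alpha)^{-p}$ near zero, convergence is guaranteed exactly for $p>3$.

Part (a) is immediate. For $g\in\mathcal M_\kappa$ and $k\ge1$ we have
$$\|v_k\|_2^2\le4^{1-k}|\Omega_{2^{-k}}|\le4\kappa(2^{-k}), \tag{4}$$
so (3) follows from $I(\kappa)<\infty$ and monotonicity. Part (b) is proved in Section 6. It implies that the weight in (1) cannot be lowered.

**Corollary 3.2.** *Let $W:(0,\infty)\to[1,\infty)$ be non-decreasing with $W(t)=o((\log\log t)^2)$ as $t\to\infty$. There is a continuous, non-negative, compactly supported $g$ with $\int|\hat g|^2W(1/|\hat g|)\,d\omega<\infty$ for which the divergence in Theorem 3.1(b) occurs.*

*Proof.* Choose integers $k_i\ge2^{i+4}$ with $W(2^{k_i})\le2^{-i}\log^2k_i$, and put
$$\kappa(\alpha)=\sqrt\alpha+\sum_{i\ge1}\frac{\mathbf 1_{\{\alpha\ge2^{-k_i}\}}}{k_i\log^2k_i}.$$
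Each term of the sum contributes at least a fixed positive amount to $I(\kappa)$, so $I(\kappa)=\infty$. On the other hand, $\sum_{k\ge1}\kappa(2^{-k})W(2^k)<\infty$. By (4), the weighted integral is finite for every $g\in\mathcal M_\kappa$. ∎

The growth bound in Theorem 2.2 is optimal as well.

**Theorem 3.3.** *Let $\rho(\alpha)\ge1$ and $\rho(\alpha)=o(\log\log1/\alpha)$ as $\alpha\to0$. There is a continuous, non-negative, compactly supported $g$ such that, for every shrinkage rule $\varphi$,*
$$\limsup_{k\to\infty}\frac{|R^\varphi_{2^{-k}}g(x)|}{\rho(2^{-k})}=\infty\quad\text{for almost every }x\in Q.$$

## 4 A finite model

Let $\zeta=e^{2\pi i/3}$. On a finite vector space over $\mathbb F_3$ with a non-degenerate pairing, we write $\Phi(x)=\sum_\xi\hat\Phi(\xi)\zeta^{\langle\xi,x\rangle}$. A coefficient of modulus $3^{-l}$ is said to have *level* $l$. For $n\ge1$ put
$$N=3^n,\qquad K=K_n=27N^{15},\qquad\Delta=K^{2/3}=9N^{10}.$$
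Note that $\Delta$ divides $K$. This section is devoted to the following result.

**Proposition 4.1.** *There are $M\le6K$ and a function $\Phi=\Phi_n$ on $\mathbb F_3^M$ with $|\Phi|\le1$ and the following properties.*

(a) *Each non-zero coefficient has an integer level $l\in[K,4K]$, whose remainder modulo $\Delta$ is at most $\Delta/4$.*

(b) *For all $\beta>0$, $\#\{\xi:|\hat\Phi(\xi)|>\beta\}\le11/(K\beta^2)$.*

(c) *Let $\Phi^{[k]}$ be the sum of the terms of level less than $\Delta(k+\frac12)$. Outside a set of measure at most $33/n$,*
$$\max_{K/\Delta\le k\le4K/\Delta}|\Phi^{[k]}|\ge n/7 .$$

Since $n$ is comparable to $\log K$, thresholds $\alpha$ with $\log(1/\alpha)$ comparable to $K$ produce values of size $\log\log(1/\alpha)$.

### 4.1 A ternary Hilbert transform

Let $V=\mathbb F_3^n$. Order the digits by $0<1<2$ and order $V$ lexicographically, with the first coordinate most significant. Let $\operatorname{ord}:V\to\{0,\dots,N-1\}$ denote the position in this order.

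Put $\varepsilon(0)=1$. For $\tau\ne0$, put $\varepsilon(\tau)=1$ or $-1$ according as the last non-zero coordinate of $\tau$ is $1$ or $2$. For $m:V\to\mathbb C$ define
$$Um(s)=\sum_{\tau\in V}\varepsilon(\tau)\hat m(\tau)\zeta^{\tau\cdot s}.$$

**Lemma 4.2.** *Let $m_s$ be the indicator of $\{\sigma:\operatorname{ord}\sigma<\operatorname{ord}s\}$. Then $|Um_s(s)|\ge\#\{j:s_j=1\}/\sqrt3$.*

*Proof.* Let $E_j$ denote averaging over the coordinates $j+1,\dots,n$, and let $e_j$ be the unit vectors. Testing on characters, with $\zeta-\zeta^{-1}=i\sqrt3$, shows that
$$Um(s)=E_0m+\frac1{i\sqrt3}\sum_{j=1}^n\big(E_jm(s+e_j)-E_jm(s-e_j)\big).$$
The value $E_jm_s(s\pm e_j)$ is $1$ if the digit $s_j\pm1$ precedes $s_j$, and is $0$ otherwise. Hence the $j$-th difference equals $-1$ if $s_j=1$, and vanishes if $s_j\in\{0,2\}$. Since $E_0m_s$ is real, the claim follows by taking imaginary parts. ∎

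### 4.2 Realization by Fourier projections

We first express $\varepsilon$ by a parity count.

**Lemma 4.3.** *There are $r\le N^2$ affine maps $\lambda_j:V\to\mathbb F_3$, including all coordinate maps, such that $\varepsilon(\tau)=(-1)^{\#\{j:\lambda_j(\tau)\ne0\}}$.*

*Proof.* Choose one functional from each pair $\pm\lambda$ of non-zero linear functionals. For $c\in V$, the number of chosen functionals with $\lambda(\tau-c)\ne0$ is $3^{n-1}$ if $\tau\neq c$, and is $0$ if $\tau=c$. Append the constant map $1$. We obtain $(N+1)/2$ affine maps for which the count is odd exactly at $\tau=c$.

Concatenate these lists over the $(N-1)/2$ points with $\varepsilon(c)=-1$, and append each coordinate map twice. The total number is $(N^2-1)/4+2n\le N^2$. ∎

Let $q=9^{2n+1}$, let $\chi_0$ be the quadratic character of $\mathbb F_q$, and choose $\iota\in\mathbb F_9\subset\mathbb F_q$ with $\iota^2=-1$. Since $(q-1)/2\equiv4\pmod 8$, we have for $t\in\mathbb F_3$
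$$(t+\iota)^{(q-1)/2}=(t+\iota)^4=(t+\iota)(t-\iota)=t^2+1 .$$
Thus $\chi_0(t+\iota)$ is $1$ for $t=0$ and $-1$ otherwise.

Consider the ring $A=\mathbb F_q^r$. Its dimension over $\mathbb F_3$ is $D=r(4n+2)\le2N^3$, and the proportion of its non-units is at most $r/q\le N^{-2}$. On its units define $\chi(z)=\prod_j\chi_0(z_j)$. Let $\operatorname{Tr}:A\to\mathbb F_3$ be the sum of the field traces, so that $\operatorname{Tr}(zz')$ is a non-degenerate pairing.

By Lemma 4.3, the element $\mu(\tau)=(\lambda_j(\tau)+\iota)_{j\le r}$ is a unit of $A$ and satisfies
$$\chi(\mu(\tau))=\varepsilon(\tau). \tag{5}$$
Write $\mu(\tau)=\mu(0)+\Lambda\tau$. The linear map $\Lambda:V\to A$ is injective. Its adjoint $\Lambda^*:A\to V$, defined by $\tau\cdot\Lambda^*z=\operatorname{Tr}(z\,\Lambda\tau)$, is therefore surjective.

Equip $A^2$ with the pairing $\langle\xi,x\rangle=\operatorname{Tr}(\xi_1x_1+\xi_2x_2)$ and define
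$$f_\tau(x)=\chi(x_1)\,\zeta^{\operatorname{Tr}(\mu(\tau)x_2/x_1)}$$
if $x_1$ is a unit, and $f_\tau(x)=0$ otherwise. Put $f=f_0$. For units $x_1$ and $\xi_2$, put
$$s(x)=\Lambda^*(x_2/x_1),\qquad\sigma(\xi)=-\Lambda^*(\xi_1/\xi_2).$$
On the support of $f$ we have $|f|=1$, and $s(x)$ is uniformly distributed in $V$.

**Lemma 4.4.** *We have $|\hat f(\xi)|=3^{-D}$ if $\xi_2$ is a unit, and $\hat f(\xi)=0$ otherwise. For every $m:V\to\mathbb C$ and every $x\in\operatorname{supp}f$,*
$$\sum_{\xi\in\operatorname{supp}\hat f}m(\sigma(\xi))\hat f(\xi)\zeta^{\langle\xi,x\rangle}=f(x)\,(Um)(s(x)). \tag{6}$$

*Proof.* In the sum defining $\hat f_\tau(\xi)$, summation over $x_2$ forces $\mu(\tau)/x_1=\xi_2$. Thus $\hat f_\tau(\xi)=0$ unless $\xi_2$ is a unit, and in that case
$$\hat f_\tau(\xi)=3^{-D}\chi(\mu(\tau))\chi(\xi_2)\,\zeta^{-\operatorname{Tr}(\mu(\tau)\xi_1/\xi_2)}.$$
By (5), $\hat f_\tau=\varepsilon(\tau)\zeta^{\tau\cdot\sigma}\hat f$. By definition, $f_\tau=\zeta^{\tau\cdot s}f$. These two identities prove (6) for $m(\sigma)=\zeta^{\tau\cdot\sigma}$, and linearity gives the general case. ∎

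The Fourier series of $f$ thus has large partial sums if it is summed in the order of $\sigma(\xi)$. However, all its non-zero coefficients have the same modulus.

### 4.3 Prescribing the moduli by ranks

For $\xi\in A^2$ and $c\in V$ consider the $\mathbb F_3$-linear map
$$T_{\xi,c}:A\times\mathbb F_3\to A\times V,\qquad(y,t)\mapsto(\xi_2y-t\xi_1,\ \Lambda^*y+tc).$$
If $\xi_2$ is a unit, its kernel is given by $y=t\xi_1/\xi_2$ and $t(c-\sigma(\xi))=0$. So the kernel has dimension one if $\sigma(\xi)=c$, and is trivial otherwise.

Let $T_\xi:Y\to Z$ be the direct sum, over all $c\in V$, of $\Delta(N-1-\operatorname{ord}c)$ copies of $T_{\xi,c}$. Then
$$\operatorname{rank}T_\xi=\dim Y-\Delta(N-1)+\Delta\operatorname{ord}\sigma(\xi)\qquad(\xi\in\operatorname{supp}\hat f). \tag{7}$$
Here $\dim Y=(D+1)\Delta N(N-1)/2$ is a multiple of $\Delta$, and
$$\dim(A^2\times Y\times Z)\le4N^3+\tfrac12\Delta N^2\cdot5N^3\le3\Delta N^5=K. \tag{8}$$

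Fix coordinates in $Y$ and $Z$. The map $T_\xi$ depends affinely on $\xi$. Hence there are functions $b:Y\times Z\to\mathbb F_3$ and $P:Y\times Z\to A^2$ with
$$z\cdot T_\xi y=b(y,z)+\langle\xi,P(y,z)\rangle .$$
We define
$$F(x,y,z)=\zeta^{b(y,z)}f(x+P(y,z))=\sum_\xi\hat f(\xi)\,\zeta^{\langle\xi,x\rangle}\,\zeta^{z\cdot T_\xi y}. \tag{9}$$

**Lemma 4.5.** *Put $l_0=D+\dim Y-\Delta(N-1)$. The non-zero coefficients of $F$ have levels $l_0+\Delta t$ with $0\le t<N$, and these lie in $[0,K]$. Let $F_t$ be the sum of the terms of level at most $l_0+\Delta t$. Then $\max_{0\le t<N}|F_t|\ge n/7$ outside a set of measure at most $33/n$.*

*Proof.* For a linear map $T$, the coefficient of $\zeta^{z\cdot Ty}$ at the frequency $(y',z')$ is
$$|Y|^{-1}\sum_{y:\,Ty=z'}\zeta^{-y'\cdot y}.$$
Its modulus is $0$ or $3^{-\operatorname{rank}T}$. By (7) and Lemma 4.4, all non-zero coefficients of the $\xi$-th term in (9) therefore have level $l_0+\Delta\operatorname{ord}\sigma(\xi)$. Different $\xi$ give disjoint spectra. The range of the levels follows from (8).

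It follows that $F_t$ is the part of (9) with $\operatorname{ord}\sigma(\xi)\le t$. Put $x'=x+P(y,z)$, which is uniformly distributed in $A^2$. Suppose that $x'\in\operatorname{supp}f$ and that $s=s(x')$ has at least $n/4$ digits equal to $1$. For $t=\operatorname{ord}s-1$, equation (6) and Lemma 4.2 give
$$|F_t(x,y,z)|=|Um_s(s)|\ge\frac n{4\sqrt3}\ge\frac n7 .$$
The number of digits equal to $1$ has mean $n/3$ and variance $2n/9$. By Chebyshev's inequality, the excluded set has measure at most $N^{-2}+32/n\le33/n$. ∎

It remains to spread the energy over about $K$ levels while keeping gaps between them.

*Proof of Proposition 4.1.* Exactly $K/9=3^{15n+1}$ integers in $[K,2K)$ have remainder less than $\Delta/9$ modulo $\Delta$. Label them $j(u)$, $u\in\mathbb F_3^{15n+1}$. For $u,v\in\mathbb F_3^{15n+1}$ and $y',z'\in\mathbb F_3^{2K}$ put
$$\Theta(u,v,y',z')=\zeta^{\,u\cdot v+y_1'z_1'+\dots+y'_{j(u)}z'_{j(u)}}.$$
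Let $\Phi=F\otimes\Theta$. Then $|\Phi|\le1$, and the dimension satisfies $M\le K+2(15n+1)+4K\le6K$.

The part of $\Theta$ with $v$-frequency $u_0$ is $\mathbf 1_{\{u=u_0\}}\Theta$. Its squared norm is $9/K$, and all its non-zero coefficients have level $15n+1+j(u_0)$. Hence the levels of $\Phi$ are
$$l=l_0+\Delta t+15n+1+j(u_0)\in[K,4K].$$
We have $l_0\equiv D\pmod\Delta$ and $D+15n+1+\Delta/9\le2N^{10}<\Delta/4$. This proves (a), and it also shows that
$$\lfloor l/\Delta\rfloor=\lfloor l_0/\Delta\rfloor+t+\lfloor j(u_0)/\Delta\rfloor .$$
At a point with coordinate $u$ we therefore have $\Phi^{[k]}=F_t\,\Theta$ for $k=\lfloor l_0/\Delta\rfloor+t+\lfloor j(u)/\Delta\rfloor$. This $k$ lies in $[K/\Delta,4K/\Delta]$, so Lemma 4.5 gives (c).

For given $l$ and $t$ there is at most one matching $u_0$. The squared moduli of the coefficients of level $l$ thus sum to at most $(9/K)\|F\|_2^2\le9/K$. So there are at most $9^{l+1}/K$ such coefficients. Summing over the levels with $3^l<1/\beta$ gives (b). ∎

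## 5 Shrinkage and transference

### 5.1 From the finite model to a torus

Replacing characters of $\mathbb F_3$ by step functions spreads each coefficient over infinitely many frequencies. We arrange that all coefficients are spread in the same way. The levels then fluctuate by about $\sqrt K$, which is much less than the gap $\Delta$.

For $\xi\in\mathbb F_3$ and $t\in[0,1)$ let $\psi_\xi(t)=\zeta^{\xi\lfloor3t\rfloor}$. Its spectrum lies in $\xi+3\mathbb Z$. We have $\psi_0=1$, $\psi_2=\overline{\psi_1}$ and
$$|\hat\psi_1(\nu)|=\frac{3\sqrt3}{2\pi|\nu|}\qquad(\nu\equiv1\bmod3).$$
The three functions $\psi_\xi(t_0)\psi_{\xi+1}(t_1)\psi_{\xi+2}(t_2)$ on $\mathbb T^3$ have disjoint spectra. They differ only by a permutation of the variables, so their coefficients have the same moduli, counted with multiplicity. Each equals $\psi_1(t_1)\psi_2(t_2)\,\zeta^{\xi(\lfloor3t_0\rfloor+\lfloor3t_1\rfloor+\lfloor3t_2\rfloor)}$.

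Taking $M$-fold tensor products, we obtain a unimodular function $h$ on $\mathbb T^{3M}$ and a measure preserving map $\Pi:\mathbb T^{3M}\to\mathbb F_3^M$. They define an isometry
$$J\Phi=h\cdot(\Phi\circ\Pi).$$
The images of distinct characters have disjoint spectra. Their non-zero coefficients have the same sequence of moduli $(\gamma_j)$, consisting of the products of $2M$ numbers $|\hat\psi_1(\nu)|$.

Under the probability weights $\gamma_j^2$, the quantity $\log\gamma_j$ is a sum of $2M$ independent, identically distributed variables with finite variance. Therefore
$$\sum_j\gamma_j^2=1,\qquad\sum_j\gamma_j^2(\log\gamma_j+c_*M)^2\le CM,\qquad\sum_j\gamma_j^{4/3}\le C^M, \tag{10}$$
where $c_*=-2\sum|\hat\psi_1|^2\log|\hat\psi_1|$. From $\sum_{\nu\ge1}\nu^{-2}\log\nu<1$ we get $0<c_*<2$.

Now let $\Phi=\Phi_n$. For each integer $k\in[K/\Delta,4K/\Delta]$ choose an integer power of two, $\alpha_{n,k}$, with
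$$\big|\log\alpha_{n,k}+c_*M+\Delta(k+\tfrac12)\log3\big|\le\tfrac12 .$$
Let $\mathcal A_n$ be the set of these thresholds, and put $\mathcal A_\infty=\bigcup_n\mathcal A_n$. Then
$$\#\mathcal A_n\le4K_n^{1/3},\qquad K_n\le\log(1/\alpha)\le17K_n\quad(\alpha\in\mathcal A_n). \tag{11}$$
Let $\Phi^\alpha$ be the sum of the terms of $\Phi$ with $e^{-c_*M}|\hat\Phi(\xi)|>\alpha$. By Proposition 4.1(a), $\Phi^{\alpha_{n,k}}=\Phi^{[k]}$.

Let $0<a\le1$, and let $w$ be a real function on $X$ with $\|w\|_2\le1$, $|\hat w|\le1$ and $\hat w\in L^1$. On $X\times\mathbb T\times\mathbb T^{3M}$ define
$$\Psi=a\,w(x)\operatorname{Re}\big(e^{2\pi i\theta_0}J\Phi(\theta)\big),\qquad\Psi^\alpha=a\,w(x)\operatorname{Re}\big(e^{2\pi i\theta_0}J\Phi^\alpha(\theta)\big). \tag{12}$$

**Lemma 5.1.** *There is an absolute constant $C_1>1$ such that the following holds.*

(a) $\sum_{\alpha\in\mathcal A_\infty}\|R_\alpha\Psi-\Psi^\alpha\|_2^2\le CK^{-1/3}(1+\|\hat w\|_1)$.

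(b) *For every $\alpha>0$, $|\Omega_\alpha(\Psi)|\le6a^2\|w\|_2^2/(K\alpha^2)$.*

(c) *For $\alpha\ge e^{-K}$ the set $\Omega_\alpha(\Psi)$ is empty. For $\alpha\le e^{-C_1K}$ its measure is at most $\|\hat w\|_1e^{-K}\alpha^{-3/2}$.*

*Proof.* The non-zero values of $|\hat\Psi|$ are two copies of the family
$$\tfrac a2\,|\hat w(\omega)|\,|\hat\Phi(\xi)|\,\gamma_j . \tag{13}$$

(a) Fix $\xi$ of level $l$, and put $d_\alpha=\log(e^{-c_*M}3^{-l}/\alpha)$. For $\alpha=\alpha_{n,k}$ we have
$$|d_\alpha|\ge|\Delta(k+\tfrac12)-l|\ge\Delta/4 .$$
These thresholds contribute at most $C\Delta^{-2}$ to $\sum d_\alpha^{-2}$.

Next let $\alpha\in\mathcal A_{n'}$ with $n'\ne n$. Since $c_*M+l\log3\in[K_n,17K_n]$ and $K_{n+1}=3^{15}K_n$, equation (11) gives $|d_\alpha|\ge\frac12\max(K_n,K_{n'})$. By the count in (11), all these thresholds together contribute at most $CK^{-5/3}$. Hence
$$\sum_{\alpha\in\mathcal A_\infty}d_\alpha^{-2}\le CK^{-4/3}. \tag{14}$$

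At a frequency with modulus (13), we have $|\hat\Psi|/\alpha=t:=e^{d_\alpha+y}$, where
$$y=\log(a/2)+\log|\hat w(\omega)|+(\log\gamma_j+c_*M).$$
There the transform of $R_\alpha\Psi-\Psi^\alpha$ equals $\hat\Psi$ times $(1-1/t)_+-\mathbf 1_{\{d_\alpha>0\}}$. This factor is controlled by
$$\big|(1-1/t)_+-\mathbf 1_{\{t>1\}}\big|\le\frac1{1+|d_\alpha+y|}\le\frac{1+|y|}{|d_\alpha|},\qquad\big|\mathbf 1_{\{t>1\}}-\mathbf 1_{\{d_\alpha>0\}}\big|\le\frac{|y|}{|d_\alpha|}.$$
By (14), the sum in (a) is at most $CK^{-4/3}\int|\hat\Psi|^2(1+y^2)$. We have $a^2\log^2(a/2)\le C$ and $|\hat w|^2\log^2|\hat w|\le|\hat w|$. Together with (10), this bounds the integral by $C(M+\|\hat w\|_1)$, which proves (a).

(b) Apply Proposition 4.1(b) to (13) for fixed $\omega$ and $j$. Then integrate over $\omega$ and sum over $j$.

(c) The values (13) are at most $3^{-K}$. By (10), $\int|\hat\Psi|^{4/3}\le\|\hat w\|_1e^{C_0K}$ with an absolute constant $C_0$. Chebyshev's inequality gives
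$$|\Omega_\alpha(\Psi)|\le\|\hat w\|_1e^{C_0K}\alpha^{1/6}\alpha^{-3/2},$$
and we take $C_1=6(C_0+1)$. ∎

### 5.2 Removing the auxiliary variables

Consider a finite sum $\Psi(x,\theta)=\sum_{\nu\in\mathbb Z^m}v_\nu(x)e^{2\pi i\nu\cdot\theta}$. For $\lambda\in\mathbb N$ put
$$\theta_\lambda(x)=(\lambda x_1,\lambda^2x_1,\dots,\lambda^mx_1),\qquad\Psi_{(\lambda)}(x)=\Psi(x,\theta_\lambda(x)).$$

**Lemma 5.2.** *Let all $v_\nu$ belong to $C_c^\infty(X)$, and let $\lambda\to\infty$.*

(a) *For each $\alpha>0$, $\|R_\alpha(\Psi_{(\lambda)})-(R_\alpha\Psi)_{(\lambda)}\|_2\to0$.*

(b) *For every open $O\subset Q\times\mathbb T^m$, $\liminf|\{x:(x,\theta_\lambda(x))\in O\}|\ge|O|$.*

(c) *Let $\eta>0$. For all large $\lambda$, we have $|\Omega_{2\alpha}(\Psi_{(\lambda)})|\le|\Omega_\alpha(\Psi)|+\eta\alpha^{-3/2}$ simultaneously for all $\alpha>0$.*

*Proof.* The transform of $\Psi_{(\lambda)}$ is the sum of the functions $\hat v_\nu$, translated by $\sum_j\nu_j\lambda^j$ in the first coordinate. The distances between these translations tend to infinity.

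(a) We have $R_\alpha\Psi=\sum(R_\alpha v_\nu)e^{2\pi i\nu\cdot\theta}$. If the $\hat v_\nu$ are truncated to a ball, their translates are eventually disjoint, and the two functions in (a) coincide. By non-expansiveness, the error caused by the truncation is small uniformly in $\lambda$.

(b) By the Riemann–Lebesgue lemma, the distribution of $(x,\theta_\lambda(x))$ converges weakly to Lebesgue measure on $\overline Q\times\mathbb T^m$. This implies the claim.

(c) Choose $\alpha_0>0$ with $\|\hat\Psi\|_1\sqrt{\alpha_0}\le\eta$. For $\alpha\le\alpha_0$, the left side is at most $\|\hat\Psi\|_1/\alpha\le\eta\alpha^{-3/2}$. Since the $\hat v_\nu$ vanish at infinity, for large $\lambda$ the modulus of the sum of their translates exceeds the largest single modulus by at most $\alpha_0$. This settles the case $\alpha\ge\alpha_0$. ∎

## 6 Proof of the optimality results

A source condition may allow too little energy for a single $\Phi_n$ to act on the whole cube. We therefore cut the cube into slabs and use a different $n$ on each of them.

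**Proposition 6.1.** *For $0<\eta<1$ there is $n_0=n_0(\eta,d)$ with the following property. Let $G\in C_c^\infty(X)$, and let $\mathcal N$ be a finite set of integers $n\ge n_0$. For $n\in\mathcal N$, let $0<a_n\le1$ and $p_n>0$, where $\sum p_n=1$. Put $\mathcal A=\bigcup_{n\in\mathcal N}\mathcal A_n$. Then there is a real $g\in C_c^\infty(Q)$ with $\|g\|_\infty\le\max a_n$ such that*
$$\max_{\alpha\in\mathcal A}|R_\alpha(G+g)|\ge\frac\eta7\min_{n\in\mathcal N}na_n-\|\hat G\|_1-2 \tag{15}$$
*on $Q$ outside a set of measure at most $5\eta$. Moreover, for all $\alpha>0$,*
$$|\Omega_{2\alpha}(g)|\le\frac6{\alpha^2}\sum_{\substack{n\in\mathcal N\\K_n\le\log(1/\alpha)\le C_1K_n}}\frac{a_n^2p_n}{K_n}+2\eta\,\alpha^{-3/2}. \tag{16}$$

*Proof.* Choose $b\in C_c^\infty(0,1)$ with $0\le b\le1$ and $|\{b=1\}|\ge1-\eta/d$. Divide $(0,1)$ into intervals $(t_n,t_n+p_n)$, and put
$$w_n(x)=b\Big(\frac{x_1-t_n}{p_n}\Big)\,b(x_2)\cdots b(x_d).$$
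These functions have disjoint supports, and the sets $\{w_n=1\}$ cover $Q$ up to measure $\eta$. We have $\|w_n\|_2^2\le p_n$ and $|\hat w_n|\le1$. The rapid decay of $\hat b$ gives $\|\hat w_n\|_1\le C(\eta,d)$ independently of $p_n$, both on $\mathbb R^d$ and on $\mathbb T^d$.

Define $\Psi_n$ and $\Psi_n^\alpha$ by (12) from $\Phi_n,a_n,w_n$, with separate torus variables for each $n$. Let $\Psi=\sum\Psi_n$ and $\Psi^\alpha=\sum\Psi_n^\alpha$, as functions on $X\times\mathbb T^m$. Each $\Psi_n$ has frequency $\pm1$ in its own variable $\theta_0$ and frequency zero in those of the others. So the spectra are disjoint, and $R_\alpha\Psi=\sum R_\alpha\Psi_n$. For $n_0$ large, Lemma 5.1(a) gives
$$\sum_{\alpha\in\mathcal A}\|R_\alpha\Psi-\Psi^\alpha\|_2^2<\eta . \tag{17}$$
Also for $n_0$ large, Lemma 5.1(b),(c) bounds $|\Omega_\alpha(\Psi)|$ by the right side of (16) with $\eta$ in place of $2\eta$.

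Let $w_n(x)=1$, so that $\Psi^\alpha=\Psi_n^\alpha$ at $x$. Outside a set of $\theta$ of measure $33/n$, Proposition 4.1(c) provides $\alpha\in\mathcal A_n$ with $|J\Phi_n^\alpha(\theta)|\ge n/7$. For each complex $z$, the inequality $|\operatorname{Re}(e^{2\pi i\theta_0}z)|\ge\eta|z|$ fails on a set of $\theta_0$ of measure at most $\eta$. If $n_0\ge33/\eta$, it follows that
$$\max_{\alpha\in\mathcal A}|\Psi^\alpha|\ge B_0:=\frac\eta7\min na_n$$
on $Q\times\mathbb T^m$ outside a set of measure at most $3\eta$.

Let $\Psi'$ be a Fejér mean of $\Psi$ in the torus variables. By non-expansiveness, (17) holds with $R_\alpha\Psi'$ in place of $R_\alpha\Psi$ if the order is high enough. The function $\Psi'$ is real and has the form required in Lemma 5.2. It satisfies $|\Psi'|\le\max a_n$ and $|\hat\Psi'|\le|\hat\Psi|$. By (17) and Chebyshev's inequality, the open set
$$O=\{(x,\theta)\in Q\times\mathbb T^m:\ \max_{\alpha\in\mathcal A}|R_\alpha\Psi'|>B_0-1\}$$
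has measure at least $1-4\eta$.

The function $\Psi'$ has no term of torus frequency zero. Hence $R_\alpha(G+\Psi')=R_\alpha G+R_\alpha\Psi'$, and $|R_\alpha G|\le\|\hat G\|_1$. Take $g=\Psi'_{(\lambda)}$ with $\lambda$ large. Lemma 5.2(a), applied to $G+\Psi'$, and Lemma 5.2(b) give (15). Lemma 5.2(c), applied to $\Psi'$, gives (16). ∎

*Proof of Theorems 3.1(b) and 3.3.* Both proofs use the same induction. Start with a non-negative $g_0\in C_c^\infty(X)$ which equals a constant $c_0\in(0,1]$ on $Q$ and satisfies $\|\hat g_0\|_1\le1/8$.

At stage $i\ge1$ we apply Proposition 6.1 with $G=G_{i-1}:=g_0+\dots+g_{i-1}$ and with some $\eta_i\le2^{-i}$. We obtain a function $g_i$ and a finite set $\mathcal A^i$ of powers of two. Let $B_i$ denote the right side of (15). The parameters will be chosen so that $\min\mathcal N\ge i$ and
$$\max a_n\le A_i:=2^{-i}\min\big\{c_0,\ (\#\mathcal A^1)^{-1/2},\dots,(\#\mathcal A^{i-1})^{-1/2}\big\}. \tag{18}$$
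Then $g=\sum_{i\ge0}g_i$ converges uniformly. It is continuous, non-negative and compactly supported.

By (18), $\|g-G_i\|_2\le2^{-i}(\#\mathcal A^i)^{-1/2}$. Non-expansiveness gives
$$\sum_{\alpha\in\mathcal A^i}\|R_\alpha g-R_\alpha G_i\|_2^2\le4^{-i}.$$
By (15), Chebyshev's inequality and the Borel–Cantelli lemma, almost every $x\in Q$ satisfies
$$\max_{\alpha\in\mathcal A^i}|R_\alpha g(x)|\ge B_i-1\quad\text{for all large }i. \tag{19}$$
The thresholds in $\mathcal A^i$ tend to zero with $i$. By Lemma 2.1(a), it suffices to prove both theorems for soft-shrinkage.

*Parameters for Theorem 3.3.* Take $\eta_i=2^{-i}$, $\mathcal N=\{n\}$, $p_n=1$ and $a_n=A_i$. Then $B_i$ grows linearly in $n$, whereas (11) gives $\max_{\alpha\in\mathcal A_n}\rho(\alpha)=o(n)$. For $n$ large we thus have $B_i-1\ge i\max_{\alpha\in\mathcal A_n}\rho(\alpha)$, and (19) proves the theorem.

*Parameters for Theorem 3.1(b).* We have $I(\kappa)=\int_{\log3}^\infty\kappa(e^{-s})\log^2s\,ds$. On $[C_1K_n,C_1K_{n+1}]$ the integrand is at most $Cn^2\kappa(e^{-C_1K_n})$. Hence $I(\kappa)=\infty$ implies
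$$\sum_nn^2K_n\,\kappa(e^{-C_1K_n})=\infty. \tag{20}$$
Put $\eta_i=8^{-i-1}/C_2$, where the absolute constant $C_2\ge1$ is fixed below. Choose $B$ with
$$\eta_iB/7-\|\hat G_{i-1}\|_1-2=i+1,$$
and set $a_n=B/n$, so that $B_i=i+1$. We use only indices $n\ge\max\{n_0,i,B/A_i\}$, which ensures (18). By (20), there are a finite set $\mathcal N$ of such indices and numbers $p_n>0$ with
$$\sum_{n\in\mathcal N}p_n=1,\qquad p_n\le\eta_iB^{-2}n^2K_n\,\kappa(e^{-C_1K_n}).$$
Now (19) gives the asserted divergence.

It remains to check that $g\in\mathcal M_\kappa$. Let $\alpha\le1$. Each term of the sum in (16) is at most $\eta_i\kappa(e^{-C_1K_n})\le\eta_i\kappa(\alpha)$. The number of terms is bounded by an absolute constant, because $K_n$ grows geometrically. Since $\kappa$ is non-decreasing and $\kappa(\alpha)\ge\sqrt\alpha$, there is an absolute constant $C_2\ge1$ with
$$|\Omega_\alpha(g_i)|\le C_2\eta_i\,\frac{\kappa(\alpha)}{\alpha^2}=8^{-i-1}\frac{\kappa(\alpha)}{\alpha^2}\qquad(0<\alpha\le1).$$
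The final bound also holds for $i=0$, because $|\Omega_\alpha(g_0)|\le1/(8\alpha)$. The series $\sum\hat g_i$ converges uniformly, and so
$$|\Omega_\alpha(g)|\le\sum_{i\ge0}|\Omega_{2^{-i-1}\alpha}(g_i)|\le\sum_{i\ge0}2^{-i-1}\frac{\kappa(\alpha)}{\alpha^2}=\frac{\kappa(\alpha)}{\alpha^2}.\qquad∎$$

## 7 Application to noisy data

Fix a representative of $g\in L^2(X)$. For a parameter choice rule $\alpha=\alpha(\delta,g^\delta)$, the worst-case error at the point $x$ is
$$e(\delta,x)=\sup\{|R_\alpha g^\delta(x)-g(x)|:\ \|g^\delta-g\|_2\le\delta\}.$$

### 7.1 A-priori rules

For thresholds that are at least proportional to the noise level, no further source condition is needed.

**Theorem 7.1.** *Let $\alpha(\delta)\to0$ and $\delta=O(\alpha(\delta))$ as $\delta\to0$. If $g$ satisfies (1), then $e(\delta,x)\to0$ almost everywhere. If $\alpha(\cdot)$ is continuous and $g$ is the function of Theorem 3.1(b), then $\limsup_{\delta\to0}e(\delta,x)=\infty$ almost everywhere in $Q$.*

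*Proof.* Dominated convergence gives $\alpha^2|\Omega_\alpha(g)|\to0$. The bound in Lemma 2.1(c) therefore tends to zero, and Theorem 2.2 proves the first claim. For the second claim take $g^\delta=g$, and note that $\alpha(\delta)$ passes through all small positive values. ∎

### 7.2 The discrepancy principle

For a fixed $\tau>1$, Morozov's rule is
$$\alpha(\delta,g^\delta)=\sup\{\alpha>0:\ \|R_\alpha g^\delta-g^\delta\|_2\le\tau\delta\}. \tag{21}$$
It is order optimal on the source sets of [1]. For pointwise convergence, however, it needs much more than (1). Here we can characterize the individual functions.

**Theorem 7.2.** *Let $0\ne g\in L^2(X)$, and choose $\alpha$ by (21). If $\alpha|\Omega_\alpha(g)|\to0$ as $\alpha\to0$, then $e(\delta,x)\to0$ almost everywhere. Otherwise $\limsup_{\delta\to0}\inf_xe(\delta,x)>0$.*

*Proof.* Put $E(\alpha)=\|\min(|\hat g|,\alpha)\|_2$, so that $E(\alpha)^2=\int_0^\alpha2s|\Omega_s|\,ds$. The discrepancy equals $\|\min(|\hat g^\delta|,\alpha)\|_2$. It is continuous and non-decreasing in $\alpha$, and it differs from $E(\alpha)$ by at most $\delta$. If $(\tau+1)\delta<\|g\|_2$, the selected parameter is thus positive and finite, and
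$$(\tau-1)\delta\le E(\alpha)\le(\tau+1)\delta .$$
In particular, $\alpha\to0$ uniformly in the noise.

Suppose that $\alpha|\Omega_\alpha|\to0$. Then (1) holds, and $E(\alpha)^2=o(\alpha)$ gives $\delta^2=o(\alpha)$. The bound in Lemma 2.1(c) tends to zero, and Theorem 2.2 applies.

Otherwise there are $c>0$ and $\alpha_j\to0$ with $\alpha_j|\Omega_{4\alpha_j}|\ge c$. Put $\delta=\delta_j=E(\alpha_j)/\tau$, which tends to zero. For a given $x$ define
$$\hat g^\delta(\omega)=\hat g(\omega)+\frac{\alpha_j}\tau e^{-2\pi i\omega\cdot x}\mathbf 1_{\Omega_{4\alpha_j}}(\omega).$$
Then $\|g^\delta-g\|_2\le\delta$. On $(0,3\alpha_j]$ the discrepancies of $g$ and $g^\delta$ both equal $E$, which is strictly increasing there. Hence (21) selects $\alpha_j$ for both data.

For $\omega\in\Omega_{4\alpha_j}$, the segment from $\hat g(\omega)$ to $\hat g^\delta(\omega)$ lies in $\{|z|>3\alpha_j\}$. Along it, $z-S_{\alpha_j}z=\alpha_jz/|z|$ has Lipschitz constant at most $1/3$. Therefore
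$$|R_{\alpha_j}g^\delta(x)-R_{\alpha_j}g(x)|\ge\frac{2\alpha_j}{3\tau}|\Omega_{4\alpha_j}|\ge\frac{2c}{3\tau},$$
and $e(\delta_j,x)\ge c/(3\tau)$ for every $x$. ∎

## 8 Application to discrete signals

On the cyclic group $\mathbb Z_L$ convergence is automatic, but one can ask how large the reconstructions become on the way. Let $R^*g=\sup_{\alpha>0}|R_\alpha g|$. Norms refer to normalized counting measure.

**Theorem 8.1.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $L$, every signal $g$ on $\mathbb Z_L$ satisfies*
$$\|R^*g\|_2\le C\log\log L\ \|g\|_2,$$
*and some real signal with $|g|\le1$ satisfies $\|R^*g\|_1\ge c\log\log L$.*

*Proof.* Let $\|g\|_2=1$. For $\alpha\ge1$ we have $R_\alpha g=0$, and for $\alpha\le1/L$ we have $|R_\alpha g-g|\le1$. The remaining range is covered by $O(\log L)$ dyadic intervals. Lemma 2.1(a),(b) holds on $\mathbb Z_L$ with the same proof, and together with (2) it gives the upper bound.

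For the lower bound, take the largest $n$ with $\exp(K_n^2)\le L$. Then $n$ is comparable to $\log\log L$. Use (12) with $X=\mathbb T$ and $a=w=1$, so that $\Psi$ is a function on $\mathbb T^m$ with $m=3M+1\le18K+1$. By Proposition 4.1(c),
$$\int_{\mathbb T^m}\max_{\alpha\in\mathcal A_n}|\Psi^\alpha|\ge\frac2\pi\Big(1-\frac{33}n\Big)\frac n7 .$$

The function $J\Phi$ is constant on the cubes of side $1/3$. A translation by $t$ therefore changes $\Psi$ by at most $C\sum_j|t_j|$ in squared $L^2$-norm. The one-dimensional Fejér kernel of degree $K^4$ has first absolute moment at most $CK^{-2}$. Hence the Fejér mean $\Psi'$ of this degree in each variable satisfies $\|\Psi'-\Psi\|_2^2\le C/K$. By Lemma 5.1(a), (11) and non-expansiveness,
$$\sum_{\alpha\in\mathcal A_n}\|R_\alpha\Psi'-\Psi^\alpha\|_2^2\le CK^{-1/3}.$$
Thus $\int\max_{\alpha\in\mathcal A_n}|R_\alpha\Psi'|\ge n/12$ for large $n$.

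Put $\lambda=2K^4+1$ and $v=(1,\lambda,\dots,\lambda^{m-1})$. Since $\lambda^m\le\exp(K^2)\le L$, the numbers $\nu\cdot v$ are distinct modulo $L$ for $\nu$ in the spectrum of $\Psi'$. The signals $g_\theta(j)=\Psi'(\theta+jv/L)$ therefore satisfy
$$R_\alpha g_\theta(j)=(R_\alpha\Psi')(\theta+jv/L).$$
They are real and bounded by one. The average of $\|R^*g_\theta\|_1$ over $\theta\in\mathbb T^m$ is at least $n/12$, so one of them has the required property. ∎

## 9 Conclusions

Fourier soft-shrinkage converges almost everywhere far outside the class $\hat g\in L^1$, but not on all of $L^2$ and not for all continuous functions. For source conditions $|\Omega_\alpha|\le\kappa(\alpha)/\alpha^2$ with non-decreasing $\kappa(\alpha)\ge\sqrt\alpha$, the boundary is given exactly by the integral test of Theorem 3.1. The same double logarithm governs the growth of the reconstructions for general $L^2$ data and the maximal operator for discrete signals. Under worst-case noise, the rule $\alpha\sim\delta$ converges almost everywhere under (1), whereas the discrepancy principle does so exactly when $|\Omega_\alpha|=o(1/\alpha)$.

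Two questions remain open here. Our examples diverge almost everywhere on the cube, and we do not know whether divergence at every point is possible. For hard thresholding our negative results apply in full, but our positive results cover only the thresholds $2^{-k}$.
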